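# The ν-Property of Support Vector Classification Fails for Kernels of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ν-SVC, or equivalently in CVaR minimization at level β = 1 − ν, the parameter ν lies between the fraction of margin errors and the fraction of support vectors. It is usually read as the limit of both. Takeda bounded the difference of the two fractions by (r + 1)/m for m examples and a kernel matrix of rank r, which is vacuous for strictly positive definite kernels.

We show that the usual reading is false for the Laplace kernel and for all Matérn kernels, in every dimension n ≥ 2. If the labels are noisy on some cube and ν is slightly above twice the Bayes risk, a positive fraction of the examples lie exactly on the margin, and both fractions stay away from ν. The same happens for C-SVC, whose fraction of support vectors stays strictly above twice the Bayes risk. There are also separable distributions on which the fraction of support vectors exceeds a fixed constant however small ν is. For analytic kernels, in contrast, we improve the known o(m) bound on the number of examples on the margin to a polylogarithmic one.

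**Keywords:** support vector machines, ν-property, conditional value-at-risk, sparseness, Matérn kernel

## 1 Introduction

A support vector classifier (SVC) is trained on $m$ independent examples $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ drawn from an unknown distribution $P$. The set $SV$ of support vectors determines the cost of storing and evaluating the classifier. The set $Err$ of margin errors enters its generalization bounds. In the ν-SVC of Schölkopf et al. [9], these sets satisfy

$$\frac{|Err|}{m}\le\nu\le\frac{|SV|}{m}.\tag{1}$$

The appeal of the model rests on the belief that both inequalities become equalities as $m\to\infty$. We call this the *asymptotic ν-property*. The difference $|SV|-|Err|$ counts the support vectors lying exactly on the margin. It also governs the size of the linear system that determines an exact solution [2].

The property was proved for analytic kernels in [9], without a rate. Let $R^*$ denote the Bayes risk. Steinwart showed that ν should be taken slightly above $2R^*$ [10]. For C-SVC he proved that $2R^*$ is an asymptotic lower bound on $|SV|/m$, and that it is the limit for analytic kernels under sufficiently slowly vanishing regularization [11].

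Takeda [12] (see also [13]) studied ν-SVC as β-SVC, the minimization of the conditional value-at-risk (CVaR) of the negative margin at level $\beta=1-\nu$. She obtained $|SV|-|Err|\le r+1$ at nondegenerate solutions, where $r$ is the rank of the kernel matrix. For the Gaussian, Laplace and Matérn kernels, however, $r=m$.

One would expect an effective dimension to take the place of $r$. Bounds in this spirit hold for kernel quantile regression with continuous responses [5]. The known proliferation of support vectors [6, 7] concerns interpolating classifiers in overparameterized models, whose effective dimension is large.

For classification with a non-analytic kernel, the question appears to have been open. The proofs in [9, 11] need the limiting decision function to meet the margin only on a null set, and this can fail. Such a failure does not settle the question, because the empirical solution could oscillate around the margin and pass through very few examples.

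This paper answers the question for the two standard families of kernels (Table 1).

- **Finite smoothness, noisy labels.** Let $n\ge2$, and let the labels be noisy on some cube. There is $c>0$ such that, for every ν in an interval immediately above $2R^*$,
$$|Err|/m\le\nu-c\qquad\text{and}\qquad |SV|/m\ge\nu+c$$
with probability tending to one (Theorem 4.3). The same holds for C-SVC, even with fixed regularization, where the effective dimension is bounded. Hence the limit $2R^*$ of [11] does not extend to these kernels (Corollary 4.4).
- **Finite smoothness, separable classes.** There is a distribution for which $|SV|/m\ge c$ with $c$ independent of ν (Theorem 4.5). Thus ν does not control sparseness even up to a constant factor.
- **Analytic kernels.** For inputs with a bounded density on a bounded set, the rank can be replaced by a polylogarithm of $m$ and of the inverse of the optimal CVaR (Theorem 5.1).

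Table 1: Size of $|SV|-|Err|$ for noisy labels and fixed ν slightly above $2R^*$

| kernel | earlier work | this paper |
|---|---|---|
| rank $r$ | at most $r+1$ [12] | – |
| analytic (Gaussian, rational quadratic) | $o(m)$ [9] | $O((\log m)^{n+1})$ |
| finite smoothness (Laplace, Matérn) | – | $\Theta(m)$ for $n\ge 2$ |

The main proof has two parts. We first show that the solution is pinned to the margin on a whole cube, with average error $m^{-2s/n}$ for a kernel of Sobolev order $s$. This part adapts De Giorgi's iteration and the energy method for dead cores of elliptic equations [1]. It uses a decomposition into well-sampled cubes in the spirit of [8].

We then exchange two nearby examples along continuous paths. If their multipliers start near 1 and near 0, each must pass through $1/2$. The intermediate positions are about as likely as the original ones, so fractional multipliers cannot be rare.

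Section 2 fixes the model and collects analytic tools. Section 3 proves the pinning estimate, and Section 4 counts support vectors. Section 5 treats analytic kernels.

## 2 Kernel-Based β-SVC

### 2.1 Optimality Conditions

Let $k$ be a kernel with $k(x,x)=1$. Let $H$ be its reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, so that $\sup|f|\le\|f\|$. For $\nu=1-\beta$, convex β-SVC is equivalent to minimizing

$$\Phi(g,b,\rho)=\frac12\|g\|^2-\nu\rho+\frac1m\sum_i\big[\rho-y_i(g(x_i)+b)\big]^+\tag{2}$$

over $H\times\mathbb R^2$. A solution exists when each class has at least $\nu m/2$ examples.

C-SVC with regularization $\lambda>0$ is obtained by fixing $\rho=\lambda$ and dropping the term $-\nu\rho$. Indeed, $(g,b)/\lambda$ then minimizes $\frac\lambda2\|f\|^2$ plus the average hinge loss.

In both models $g$ is unique, and there are multipliers $\alpha_i\in[0,1]$ with

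$$g=\frac1m\sum_i\alpha_iy_ik(\cdot,x_i),\qquad\sum_i\alpha_iy_i=0,\qquad\frac1m\sum_i\alpha_i=\nu.\tag{3}$$

For C-SVC the last equation defines ν. We have $\alpha_i=1$ if $y_i(g(x_i)+b)<\rho$, and these indices form $Err$. We have $\alpha_i=0$ if $y_i(g(x_i)+b)>\rho$. Finally, $SV=\{i:\alpha_i>0\}$.

By duality, $g$ has the least norm among all functions of the form (3) with $\alpha\in[0,1]^m$. When $g\neq0$, the minimum β-CVaR of [12] is $\phi_\beta=-\|g\|/\nu$. The optimality conditions give

$$\nu\rho=\|g\|^2+\frac1m\sum_i\big[\rho-y_i(g(x_i)+b)\big]^+,\tag{4}$$

$$\min\{|SV|-\nu m,\ \nu m-|Err|\}\ge\sum_i\alpha_i(1-\alpha_i).\tag{5}$$

For any other feasible $(g',b',\rho')$, put $t_i'=\rho'-y_i(g'(x_i)+b')$. Substituting (3) into (2) yields

$$\Phi(g',b',\rho')-\Phi(g,b,\rho)=\frac12\|g'-g\|^2+\frac1m\sum_iD_i,\qquad D_i=[t_i']^+-\alpha_it_i'\ge0.\tag{6}$$

### 2.2 Kernels of Finite Order

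We say that $k$ has *order* $s>n/2$ if

$$k(x,x')=(2\pi)^{-n}\int e^{i\omega\cdot(x-x')}\sigma(\omega)^{-1}d\omega,$$

where σ is smooth and even, and for all multi-indices $a$,

$$\sigma(\omega)\ge c(1+|\omega|)^{2s},\qquad|\partial^a\sigma(\omega)|\le C_a(1+|\omega|)^{2s-|a|}.$$

Matérn kernels correspond to $\sigma\propto(1+\ell^2|\omega|^2)^s$, and the Laplace kernel is the case $s=(n+1)/2$.

Here $H$ is the Sobolev space $H^s(\mathbb R^n)$ with an equivalent norm. Let $L$ be the Fourier multiplier with symbol σ. Then $\langle f,f'\rangle=\int f'\,Lf$, and (3) says

$$Lg=\mu:=\frac1m\sum_i\alpha_iy_i\delta_{x_i}.$$

In particular, $g$ determines the multiplier of every example whose input is not repeated.

We use four standard facts. In Sections 2–4, "polynomial" means polynomial of degree less than $s$, and $\|\cdot\|_1$ is the Lebesgue $L^1$ norm. Fix $0<\kappa<\min\{1,s-n/2\}$.

**(A) Local approximation.** Let $|w|_{s,Q}$ be the Sobolev–Slobodeckij seminorm on a cube $Q$ of side $r$, and let $[w]_{\kappa,Q}$ be the Hölder seminorm. For disjoint cubes, $\sum_Q|w|_{s,Q}^2\le C\|w\|^2$. By the Bramble–Hilbert lemma [4] and the Sobolev embedding, some polynomial $q$ satisfies

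$$\sup_Q|w-q|+r^\kappa[w-q]_{\kappa,Q}\le Cr^{s-n/2}|w|_{s,Q}.$$

Since all norms on polynomials are equivalent, it follows that

$$\sup_Q|w|+r^\kappa[w]_{\kappa,Q}\le C\Big(r^{-n}\int_Q|w|+r^{s-n/2}|w|_{s,Q}\Big).\tag{7}$$

**(B) Bumps.** Let $\psi_j$ be disjointly supported translates of $\psi(\cdot/r)$, where $\psi\in C_c^\infty$ is fixed and $r\le1$. Then

$$\sum_j\langle w,\psi_j\rangle^2\le Cr^{n-2s}\|w\|^2.$$

This is dual to $\|\sum c_j\psi_j\|^2\le Cr^{n-2s}\sum c_j^2$. The latter is clear for integer orders and follows for $s$ by interpolation.

**(C) Far field.** Fix an integer $n'>2s+n$. If $w$ is bounded and vanishes near $x$, then

$$|Lw(x)|\le C\int|w(z)|\,|x-z|^{-n'}dz.$$

This holds because the derivatives of σ of order $n'$ are integrable.

**(D) Cutoffs.** There is $\theta\in(0,1)$ such that, for $\chi\in C_c^\infty$ with $0\le\chi\le1$,

$$\langle w,\chi w\rangle\ge\tfrac12\|\chi w\|^2-CN_\chi^2\,\|w\|^{2-\theta}\|w\|_1^\theta,\qquad N_\chi=1+\int(1+|\omega|)^{s+2}|\hat\chi|.$$

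To see this, write $L^{1/2}(\chi w)=\chi L^{1/2}w+e$. The mean value theorem gives

$$|\sqrt{\sigma(\omega)}-\sqrt{\sigma(\omega')}|\le C(1+|\omega-\omega'|)^{s+2}(1+|\omega'|)^{s-1}.$$

Young's inequality then gives $\|e\|_{L^2}\le CN_\chi\|w\|_{H^t}$ with $t=\max\{s-1,0\}$. Since $\chi\ge\chi^2$,

$$\langle w,\chi w\rangle\ge\tfrac12\|\chi w\|^2-\|e\|_{L^2}^2-\|w\|\|e\|_{L^2}.$$

It remains to apply Nash's inequality $\|w\|_{H^t}\le C\|w\|_1^\theta\|w\|^{1-\theta}$, where $\theta=(s-t)/(s+n/2)$.

## 3 Pinning of the Solution to the Margin

In Sections 3 and 4, the kernel has order $s$ and $h=m^{-1/n}$. We write "w.h.p." for "with probability tending to one as $m\to\infty$". Except in Section 4.2, we make the following assumption.

**(N)** There are a cube $B$ and $\gamma>0$ such that, on $B$, the measures $P(x\in\cdot\,,y=\pm1)$ have densities $p_\pm$ satisfying
$$\gamma\le p_-,\qquad p_-+\gamma\le p_+\le1/\gamma.$$

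Nothing is assumed outside $B$, and the roles of the two labels may be exchanged. By rescaling we take $B$ to be a unit cube. Constants depend only on $k$, $B$ and γ unless stated otherwise.

### 3.1 An Empirical Coercivity Bound

Define

$$J(w)=\frac1m\sum_{y_i=1}[-w(x_i)]^++\frac1m\sum_{y_i=-1}w(x_i).$$

This is the first-order change in the hinge loss when a function lying on the positive margin is perturbed by $w$.

**Proposition 3.1** *There is $C_0$ such that, w.h.p., every $w\in H$ supported in $B$ satisfies*
$$J(w)\ge\frac\gamma2\|w\|_1-C_0h^s\|w\|.$$

*Proof:* Let $J_Q$ be the part of $J$ coming from the examples in a dyadic cube $Q\subset B$. Call $Q$ *balanced* if it contains at most $4m|Q|/\gamma$ examples and $J_Q(q)\ge\frac\gamma2\int_Q|q|$ for all polynomials $q$. By (N),

$$EJ_Q(q)=\int_Q\big((p_+-p_-)[-q]^++p_-[q]^+\big)\ge\gamma\int_Q|q|.$$

On the set $\{q:\sup_Q|q|=1\}$ we have $\int_Q|q|\ge c|Q|$. Apply Bernstein's inequality to the number of examples and to a finite net of this set. It shows that $Q$ is unbalanced with probability at most $Ce^{-cm|Q|}$. In particular, $B$ is balanced w.h.p.

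Starting from $B$, split a cube whenever its side is at least $2h$ and all its children are balanced. This produces a partition into balanced cubes $Q$, of sides $r_Q$.

Let $r_0\in[h,2h)$ be dyadic, and let $f_j$ be the fraction of unbalanced cubes among those of side $2^jr_0$. Every cube of the partition has side less than $2h$ or has an unbalanced child. Therefore

$$\sum_Qr_Q^{2s+n}\le Ch^{2s}\Big(1+\sum_{j\ge0}4^{js}f_j\Big).$$

We have $Ef_j\le C\exp(-c2^{jn})$. Changing one example affects at most two cubes of each size, so the Efron–Stein inequality gives $E|f_j-Ef_j|\to0$ for each fixed $j$. By dominated convergence, $\sum_j4^{js}(f_j-Ef_j)\to0$ in mean. Hence $\sum_Qr_Q^{2s+n}\le Ch^{2s}$ w.h.p.

On each cube of the partition, replacing $w$ by the polynomial of (A) gives

$$J_Q(w)\ge\frac\gamma2\int_Q|w|-Cr_Q^{s+n/2}|w|_{s,Q}.$$

Sum over $Q$ and use the Cauchy–Schwarz inequality. ∎

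### 3.2 An Interior Estimate

For $j\ge0$, let $B_j$ be the open cube concentric with $B$ of side $\frac12+2^{-j-1}$. Let $B'$ be the concentric open cube of side $\frac12$. Choose $\chi_j\in C_c^\infty(B_j)$ with values in $[0,1]$, equal to 1 within distance $2^{-j-5}$ of $B_{j+1}$, and with $N_{\chi_j}\le C^{j+1}$.

Fix also $\varphi\in C_c^\infty((0,1)^n)$ with $0\le\varphi\le1$ and $\int\varphi=\frac12$. Its rescaled copy on a cube Δ is denoted by $\varphi_\Delta$. The next statement is deterministic.

**Proposition 3.2** *Given $k$, γ and $C_0$, there is $\varepsilon_1>0$ such that the following holds for all small $h$. Let $U$ be a continuous function and μ a finite signed measure on $B$. Suppose that*

*(a) $\|\chi_0U\|\le\varepsilon_1$, and $L(\chi_0U)=\mu+F_0$ on $B_1$ with $|F_0|\le\varepsilon_1$;*

*(b) $\int\chi U\,d\mu\le-\frac\gamma2\|\chi U\|_1+C_0h^s\|\chi U\|$ for all nonnegative $\chi\in C_c^\infty(B_1)$.*

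*Then some $w\in H$ agrees with $U$ on $B'$ and satisfies*
$$\|w\|^2+\|w\|_1\le Ch^{2s}.\tag{8}$$
*Moreover, if $B'$ is cut into equal cubes Δ of side $r$, then all but a fraction $C(h/r)^{2s}$ of them satisfy*
$$\Big|\int\varphi_\Delta\,d\mu\Big|\le\frac{3\gamma}8\int\varphi_\Delta.\tag{9}$$

*Proof:* Put $w_j=\chi_jU$ and $E_j=\|w_j\|^2+\|w_j\|_1$. Note that $w_{j+1}=\chi_{j+1}w_j$. Below, $A$ is a sufficiently large constant that does not depend on $\varepsilon_1$.

On $B_{j+1}$ we have $Lw_j=\mu+F_j$, where $F_{j+1}=F_j-L((1-\chi_{j+1})w_j)$. By (C),

$$\sup_{B_{j+2}}|F_{j+1}|\le\sup_{B_{j+1}}|F_j|+A^{j+1}E_j.\tag{10}$$

Suppose that $|F_j|\le\gamma/4$ on $B_{j+1}$. Test the equation for $w_j$ against $w_{j+1}$, which is compactly supported in $B_{j+1}$. By (b),

$$\langle w_j,w_{j+1}\rangle\le-\frac\gamma4\|w_{j+1}\|_1+C_0h^s\|w_{j+1}\|.$$

Combining this with (D) gives

$$E_{j+1}\le A^{j+1}E_j^{1+\theta/2}+C_1h^{2s},\tag{11}$$

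where $C_1$ does not depend on $j$.

Choose $\tau\in(0,1)$ with $A\tau^{\theta/2}\le\frac12$. By (a), $E_0\le\varepsilon:=C\varepsilon_1$. Take $\varepsilon_1$ so small that

$$A\varepsilon^{\theta/2}\le\tau/2,\qquad\varepsilon_1+2A\varepsilon\le\gamma/4.$$

We claim that $E_j\le\varepsilon\tau^j$ as long as $\varepsilon\tau^j\ge2C_1h^{2s}$. If this holds up to $j$, then (10) gives $|F_j|\le\varepsilon_1+2A\varepsilon\le\gamma/4$. Hence (11) gives $E_{j+1}\le\frac12\varepsilon\tau^{j+1}+C_1h^{2s}$, and the claim follows by induction.

Let $w=w_j$ for the last such $j$. Then $E_j\le2C_1h^{2s}/\tau$, which is (8).

Finally, $\int\varphi_\Delta d\mu=\langle w,\varphi_\Delta\rangle-\int F_j\varphi_\Delta$. By (B) and (8), the average over Δ of $(r^{-n}\langle w,\varphi_\Delta\rangle)^2$ is at most $C(h/r)^{2s}$. Markov's inequality and $|F_j|\le\gamma/4$ give (9). ∎

### 3.3 Application to β-SVC and C-SVC

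For a small constant $\varepsilon_0\in(0,1)$, we consider two ways of tuning.

**(T1)** β-SVC with a fixed $\nu=1-\beta$ such that
$$2R^*<\nu<\min\{2R^*+\varepsilon_0/2,\ 2P(y=1),\ 2P(y=-1)\}.$$

**(T2)** C-SVC with a deterministic sequence $\lambda_m\le\varepsilon_0^2/16$ such that $\lambda_mm^{2s/n}\to\infty$.

The interval in (T1) is nonempty whenever the Bayes classifier beats both constant classifiers. From now on,

$$U=g+b-\rho,$$

so that the positive margin is the set $\{U=0\}$.

**Proposition 3.3** *Let $\varepsilon_0$ be small enough, and assume (T1) or (T2). Then $\rho/h^{2s}\to\infty$ in probability. Moreover, w.h.p., $U$ and $\mu=Lg$ satisfy the hypotheses of Proposition 3.2.*

*Proof:* We first show that, w.h.p.,
$$\|g\|+|b-\rho|\le\varepsilon_0.\tag{12}$$

Assume (T1), and put $\alpha_i^0=\min_yP(y|x_i)/P(y_i|x_i)\in[0,1]$. The vectors $\alpha_i^0y_ik(\cdot,x_i)$ are bounded and have mean zero, so their average tends to zero in $H$. The sum of $\alpha_i^0/m$ over either class tends to $R^*$.

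W.h.p. we can increase the $\alpha_i^0$ within $[0,1]$ until both class sums equal $\nu/2$. The minimality of $g$ then gives $\|g\|\le\nu-2R^*+o_P(1)$. Some positive example has $\alpha_i>0$, and some has $\alpha_i<1$. Thus $U$ takes a nonpositive and a nonnegative value, so $|b-\rho|\le\|g\|$. This proves (12).

The Bayes classifier has hinge risk $2R^*$, and $H$ is dense in $L^1(P_X)$. Hence some $f\in H$ has $E[1-yf(x)]^+<\nu$. For this $f$,

$$\|g\|\|f\|\ge\frac1m\sum_i\alpha_iy_if(x_i)\ge\nu-\frac1m\sum_i[1-y_if(x_i)]^+.\tag{13}$$

So w.h.p. $\|g\|$ is bounded below by a positive constant depending on $P$ and ν. By (4), the same is true of ρ.

Assume (T2). Then $\rho/h^{2s}\to\infty$ by hypothesis, and (4) gives $\|g\|^2\le\lambda_m$. When both labels occur, the multipliers cannot all vanish, so by (3) each class contains a support vector. This forces $|b|\le\rho+\|g\|$, and (12) follows.

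Now (a) follows from (12), (C) and the identity

$$L(\chi_0U)=\mu-L((1-\chi_0)g)+(b-\rho)L\chi_0,$$

provided $\varepsilon_0$ is a small multiple of $\varepsilon_1$.

For (b), put $w=\chi U$. At a positive example, $-\alpha_iw(x_i)=[-w(x_i)]^+$. At a negative example, $\alpha_i<1$ implies $U(x_i)\le-2\rho\le0$, so $\alpha_iw(x_i)\ge w(x_i)$. Hence $-\int w\,d\mu\ge J(w)$, and Proposition 3.1 applies. ∎

In particular, $\int_{B'}|g+b-\rho|\le Cm^{-2s/n}$ w.h.p. On $B'$ the decision function approaches the margin faster than $1/m$, although the labels there are noisy.

## 4 Support Vectors for Kernels of Finite Order

### 4.1 Noisy Case

Fix an integer $T$, depending only on $n$ and $s$, with the following property. When a cube $Q$ is cut into $T^n$ equal subcubes, every polynomial $q$ satisfies $|q|\ge\frac12\sup_Q|q|$ throughout one of them. Such a $T$ exists by the equivalence of norms on polynomials.

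Cut $B'$ into equal cubes, called *cells*, and cut each cell into $T^n$ *blocks* of side $r\in[Kh,2Kh]$. For fixed $K$, the number of cells is of order $m$. Given $N\ge4$, call a cell $Q$ *good* if it has the following three properties.

**(G1)** $\sup_Q|U|+h^\kappa[U]_{\kappa,Q}\le Nh^{2s}$.

**(G2)** $Q$ contains at most $N$ examples. They are at distance at least $h/N$ from each other and from $\partial Q$.

**(G3)** In each block of $Q$, the sums of $\alpha_i$ and of $1-\alpha_i$ over the positive examples are both at least 6.

**Proposition 4.1** *There are constants $K$ and $N$ such that, under (T1) or (T2), w.h.p. at least half of the cells are good.*

*Proof:* For a block Δ, put $m_\Delta=m\int\varphi_\Delta\ge K^n/2$ and $S_\pm=\sum_{y_i=\pm1}\varphi_\Delta(x_i)$. By (N),

$$ES_-\ge\gamma m_\Delta,\qquad ES_+-ES_-\ge\gamma m_\Delta.$$

By Chebyshev's inequality, both $S_\pm$ lie within $\gamma m_\Delta/16$ of their means, except with probability $CK^{-n}$. Changing one example affects at most two blocks, so the fraction of exceptional blocks has variance $O(1/m)$.

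Choose $K$ so large that $\gamma K^n\ge24$ and that, w.h.p., at most a tenth of the cells contain a block that is exceptional or violates (9).

By (8) and Markov's inequality, all but a tenth of the cells satisfy $|U|_{s,Q}^2+\int_Q|U|\le Ch^{2s}|Q|$. By (7), these cells satisfy (G1) if $N$ is large. For large $N$, each cell violates (G2) with probability at most $1/20$. The same variance bound shows that w.h.p. at most a tenth of the cells violate it.

Consider one of the remaining cells. Since $Nh^{2s}<2\rho$ w.h.p., all its negative examples have $\alpha_i=1$. By (9), the sum $\sum_{y_i=1}\alpha_i\varphi_\Delta(x_i)$ is then within $3\gamma m_\Delta/8$ of $S_-$. Consequently,

$$\sum_{y_i=1}\alpha_i\varphi_\Delta(x_i)\ge\frac{\gamma m_\Delta}2\ge6,\qquad\sum_{y_i=1}(1-\alpha_i)\varphi_\Delta(x_i)\ge\frac{\gamma m_\Delta}2\ge6.$$

This gives (G3). ∎

From now on $K$ and $N$ are fixed. Let $i$ and $j$ be two positive examples in a cell $Q$. For $z=(z_i,z_j)\in Q^2$, a superscript $z$ refers to the problem in which $x_i,x_j$ are replaced by $z_i,z_j$, and to any optimal solution of that problem.

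**Proposition 4.2** *Let $Q$ be good. Then*
$$m\|g^z-g\|^2\le Ch^{2s}\qquad\text{for all }z\in Q^2.\tag{14}$$
*If $n\ge2$ and $\alpha_j<\frac12<\alpha_i$, then $Q^2$ contains a ball of radius $ch$ on which $\alpha_i^z\in[\frac14,\frac34]$.*

*Proof:* **Step 1: a uniform bound.** Put $Y=\sup_Q|U^z|$, and apply (6) with the competitor $(g^z,b^z,\rho^z)$. This competitor minimizes $\Phi^z$, which differs from Φ in only two hinge terms. Hence

$$\frac m2\|g^z-g\|^2+\sum_lD_l\le2Y+2Nh^{2s}.\tag{15}$$

For a positive example $l$ of the original sample,

$$D_l=\alpha_l[U^z(x_l)]^++(1-\alpha_l)[-U^z(x_l)]^+.$$

The function $U^z-U$ differs from $g^z-g$ by a constant. By (A), (G1) and $h^{-n/2}=\sqrt m$, the function $U^z$ is within

$$e:=Nh^{2s}+Ch^s\sqrt m\,\|g^z-g\|$$

of a polynomial on $Q$. By the choice of $T$, either $U^z$ or $-U^z$ is at least $(Y-3e)/2$ throughout some block. Then (G3) gives $\sum_lD_l\ge3Y-9e$. Inserting this in (15), we obtain

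$$\frac m2\|g^z-g\|^2+Y\le Ch^{2s}+Ch^s\sqrt m\,\|g^z-g\|.$$

This proves (14) and $Y\le Ch^{2s}$. Applying (7) to $U^z-U$ and using (G1), we also get

$$[U^z]_{\kappa,Q}\le Ch^{2s-\kappa}\qquad\text{for all }z\in Q^2.\tag{16}$$

**Step 2: continuity of the multiplier.** Apply (6) to the problem $z$, with a solution of the problem $z'$ as competitor. By (16), the objectives $\Phi^z$ and $\Phi^{z'}$ differ by at most $Cm^{-1}h^{2s}(|z-z'|/h)^\kappa$ at either solution. Therefore

$$m\|g^z-g^{z'}\|^2\le Ch^{2s}(|z-z'|/h)^\kappa.$$

Put $d=h/(10N)$. Call $z$ *admissible* if $z_i$ and $z_j$ are at distance at least $d$ from each other, from the other examples, and from $\partial Q$.

Let $z$ be admissible and $|z'-z|\le d/4$. Take a bump ψ centered at $z_i$, equal to 1 within distance $d/4$ and supported within distance $d/2$. Then $\alpha_i^z=m\langle g^z,\psi\rangle$ and $\alpha_i^{z'}=m\langle g^{z'},\psi\rangle$. By (B),

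$$|\alpha_i^z-\alpha_i^{z'}|\le Cmh^{n/2-s}\|g^z-g^{z'}\|\le C(|z-z'|/h)^{\kappa/2}.\tag{17}$$

**Step 3: the exchange.** When $n\ge2$, a cube stays path connected after finitely many disjoint closed balls are removed from its interior. By (G2), we can therefore make three moves through admissible positions:

1. Move example $i$ to a point at distance $3d$ from $x_i$.
2. Move example $j$ to $x_i$.
3. Move example $i$ to $x_j$.

The final sample is the original one with two indices exchanged. Since $g$ is unique, the multiplier of example $i$ has changed from $\alpha_i$ to $\alpha_j$. By (17) it varies continuously along the way, so it equals $\frac12$ at some admissible $z$. Applying (17) at this $z$ gives the required ball. ∎

**Theorem 4.3** *Let $n\ge2$, let $k$ have finite order, and assume (N). There are $\varepsilon_0,c>0$, depending only on $k$, $B$ and γ, such that under (T1) or (T2), w.h.p.,*
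$$\frac{|Err|}m\le\nu-c,\qquad\frac{|SV|}m\ge\nu+c.$$
*Moreover, w.h.p. at least $cm$ examples lie on the margin and have $0<\alpha_i<1$.*

*Proof:* For a sample $S$, put

$$\Psi(S)=\frac1m\sum_{x_l\in B'}\alpha_l(1-\alpha_l).$$

Inputs in $B'$ are almost surely not repeated, so Ψ is well defined. By (5), it suffices to bound Ψ from below.

Call a cell *marked* if it contains an example with multiplier in $[1/N,1-1/N]$. Since there are of order $m$ cells, the fraction of marked cells is at most $C_2\Psi(S)$ for some constant $C_2$.

**Step 1: resampling.** Choose a cell $Q$ uniformly, independently of $S$. If it contains at least two positive examples, choose an ordered pair of them uniformly. Redraw their inputs independently from $p_+$ conditioned on $Q$, and call the new sample $S'$. Otherwise put $S'=S$. The pair $(S',Q)$ has the same law as $(S,Q)$.

Suppose that at least half of the cells of $S$ are good and that $C_2\Psi(S)\le\frac14$. With probability at least $\frac14$, the cell $Q$ is then good and unmarked. By (G2) and (G3), such a cell contains positive examples with $\alpha_i\ge1/N$ and $1-\alpha_j\ge1/N$. Since it is unmarked, $\alpha_j<\frac12<\alpha_i$.

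This pair is chosen with probability at least $N^{-2}$. By (N), its new position falls in the ball of Proposition 4.2 with probability bounded below. So, conditionally on such an $S$, the event

$$\mathcal E=\{Q\text{ is marked for }S'\ \text{ and }\ m\|g'-g\|^2\le Ch^{2s}\}$$

has probability at least a constant $c_2>0$. Here primes refer to $S'$.

**Step 2: Ψ hardly changes.** Let $\tau\in(0,1)$. Let $I$ be the set of unmoved examples in $B'$ that have no other example of $S$ or $S'$ within distance $\tau h$. Testing $g'-g$ against bumps around these examples and using (B), we get on $\mathcal E$

$$\sum_{l\in I}(\alpha_l'-\alpha_l)^2\le Cm^2(\tau h)^{n-2s}\|g'-g\|^2\le C\tau^{n-2s}.$$

The examples in $I$ therefore change Ψ by at most $C\tau^{n/2-s}m^{-1/2}$. The expected number of other examples in $B'$ is at most $C\tau^nm+2$. Letting $m\to\infty$ and then $\tau\to0$ shows that, for every $\epsilon>0$,

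$$\Pr\big(\mathcal E,\ |\Psi(S')-\Psi(S)|>\epsilon\big)\to0.$$

**Step 3: conclusion.** Put $t_0=\min\{1/4,c_2/2\}/C_2$, and let $t+\epsilon\le t_0$. Proposition 4.1 and the first two steps give

$$\begin{aligned}c_2\Pr(\Psi(S)\le t)-o(1)&\le\Pr\big(Q\text{ is marked for }S',\ \Psi(S')\le t+\epsilon\big)\\&\le C_2t_0\Pr(\Psi(S)\le t+\epsilon).\end{aligned}$$

The second inequality uses the equality in law from Step 1.

Thus $\Gamma(t):=\limsup_m\Pr(\Psi\le t)$ satisfies $\Gamma(t)\le\frac12\Gamma(t+\epsilon)$. Iterating $l$ times with $\epsilon=t_0/(2l)$ gives $\Gamma(t_0/2)\le2^{-l}$. Since $l$ is arbitrary, $\Psi>t_0/2$ w.h.p. ∎

**Corollary 4.4** *In the setting of Theorem 4.3, C-SVC with $\lambda_m\le\varepsilon_0^2/16$ and $m\lambda_m\to\infty$ satisfies $|SV|/m\ge2R^*+c/2$ w.h.p.*

*Proof:* Since $2s>n$, (T2) holds. By (4), ν is at least the empirical hinge loss of $(g+b)/\lambda_m$. Clipping this function to $[-1,1]$ does not increase that loss, and every function has hinge risk at least $2R^*$.

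We have $\|g\|/\lambda_m\le\lambda_m^{-1/2}$ and $|b|/\lambda_m\le1+\lambda_m^{-1/2}$. Over this class, the Rademacher bound [3] shows that the empirical and true clipped risks differ by $O_P((m\lambda_m)^{-1/2})$. Hence $\nu\ge2R^*-o_P(1)$, and Theorem 4.3 completes the proof. ∎

### 4.2 Separable Case

Theorem 4.3 leaves room for a bound of the form $|SV|\le C\nu m+o(m)$. The interior estimate rules this out as well, in every dimension.

**Theorem 4.5** *Let $k$ have finite order. There are $c>0$ and a distribution whose classes are uniform on two disjoint cubes such that, for every fixed $\nu\in(0,\frac12]$, β-SVC has $|SV|\ge cm$ w.h.p.*

*Proof:* Let the classes be equally likely and uniform on cubes $A_\pm$ of side Λ, at distance Λ from each other. Put $m'=m/(2\Lambda^n)$ and $a=1/\sigma(0)$. Multiply $(g,b,\rho)$ by $m/(\nu m')$, so that

$$Lg=\tilde\mu:=\frac1{\nu m'}\sum_i\alpha_iy_i\delta_{x_i}.$$

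This measure has mass $\pm\Lambda^n$ on $A_\pm$. In this proof, $o(\cdot)$ refers to $\Lambda\to\infty$ and does not depend on ν. Statements about the sample hold w.h.p. for fixed Λ and ν.

**Step 1: $g$ is nearly constant on some unit cube.** Multipliers that are constant on each class are feasible in (3). Put $u=1_{A_+}-1_{A_-}$. The minimality of $g$ and the law of large numbers give

$$\|g\|^2\le(2\pi)^{-n}\int|\hat u|^2\sigma^{-1}+1=2a\Lambda^n+o(\Lambda^n).$$

The last step holds because $|\hat u|^2$ concentrates at the origin as $\Lambda\to\infty$.

Enlarge both cubes by a fixed amount and mollify, to obtain a function $G$ equal to $\pm a$ on $A_\pm$. For the same reason, $\|G\|^2=2a\Lambda^n+o(\Lambda^n)$. Since $\langle g,G\rangle=\int G\,d\tilde\mu=2a\Lambda^n$, we get $\|g-G\|^2=o(\Lambda^n)$.

The integer translates χ of $\chi_0$ satisfy $\sum_\chi\|\chi f\|^2\le C\|f\|^2$, by interpolation between integer orders. Apply this with $f=g-G$ and average over the unit cubes in the central half of $A_+$. We find such a cube $B$ on which $v=g-a$ satisfies

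$$\|\chi_0v\|+\int|v(x)|(1+\mathrm{dist}(x,B))^{-n'}dx=o(1).\tag{18}$$

**Step 2: hypothesis (a).** For a fixed nonnegative bump ψ supported in $B'$, (18) gives

$$\int\psi\,d\tilde\mu=\int g\,L\psi=(1+o(1))\int\psi.$$

If all multipliers in $B'$ were 0, the left side would vanish. If all were 1, it would be close to $\nu^{-1}\int\psi\ge2\int\psi$. So $U$ takes a nonpositive and a nonnegative value in $B'$. By (18), the constant $U-v$ is therefore $o(1)$.

Put $\mu=\tilde\mu-dx$ on $B$, so that $Lv=\mu$ there. By (18) and (C), hypothesis (a) of Proposition 3.2 holds with $o(1)$ in place of $\varepsilon_1$.

**Step 3: hypothesis (b).** For $w=\chi U$, the assumption $\nu\le\frac12$ gives

$$-\int w\,d\mu\ge\frac2{m'}\sum_{x_i\in B}[-w(x_i)]^++\int w.$$

For a fixed $w$ supported in $B$, the right side has mean $\|w\|_1$. The proof of Proposition 3.1 applies to this functional, with $m'$ in place of $m$ and Lebesgue measure in place of the negative examples. It holds simultaneously for the finitely many possible cubes $B$. This gives (b) with $\gamma=1$, $h=(m')^{-1/n}$, and $C_0$ independent of Λ and ν.

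Now fix Λ so large that Proposition 3.2 applies, and take $r$ to be a large constant multiple of $h$. By (9), at least half of the cubes Δ have $\int\varphi_\Delta d\tilde\mu\ge\frac58\int\varphi_\Delta>0$. Each of them contains a support vector. Their number is at least $cm$, with $c$ independent of ν. ∎

## 5 Support Vectors for Analytic Kernels

Let the inputs have a bounded density on a compact convex set $X\subset\mathbb R^n$. Call $k$ *analytic* if there are a complex neighborhood Ω of $X$ and $A\ge1$ such that every $f\in H$ extends holomorphically to Ω with $|f|\le A\|f\|$. The Gaussian and rational quadratic kernels are analytic.

**Theorem 5.1** *Let $k$ be analytic and $m\ge3$. With probability at least $1-1/m$, simultaneously for all β with $\phi_\beta<0$,*
$$|SV|-|Err|\le C\Big(\log\frac{4A}{|\phi_\beta|}\Big)^n(\log m)^{n+1}.$$
*The constant depends only on $X$, Ω and the bound on the density.*

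*Proof:* Every example in $SV\setminus Err$ is a zero of one of the two functions $U=g+b\mp\rho$. If such a $U$ has a zero in $X$, then $|U|\le2A\|g\|$ on Ω. By (3),

$$\|g\|^2=\frac1m\sum_i\alpha_iy_iU(x_i)\le\nu\sup_X|U|.$$

Put $V=U/(2A\|g\|)$ and $D=\lceil\log(4A/|\phi_\beta|)\rceil$. Then $|V|\le1$ on Ω, and $|V(x_0)|\ge e^{-D}$ for some $x_0\in X$. We may assume $D\le m$, since otherwise the claim is trivial. We bound the number of zeros among the inputs for all such $V$ at once.

**Step 1: $V$ is rarely small.** We follow the usual proof of Cartan's minimum modulus estimate. For $x\in\partial X$, the function $t\mapsto V(x_0+t(x-x_0))$ is holomorphic on a fixed convex neighborhood of $[0,1]$. Map that neighborhood conformally onto the unit disc, fixing 0. The map is bi-Lipschitz on $[0,1]$, and it sends $[0,1]$ into a disc of radius $r_1<1$.

By Jensen's formula, there are at most $CD$ zeros in the disc of radius $(1+r_1)/2$. Divide by their Blaschke factors. The quotient is bounded by 1, has no zeros in that disc, and has modulus at least $e^{-D}$ at 0. By Harnack's inequality, its modulus is at least $e^{-CD}$ on the disc of radius $r_1$.

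Each Blaschke factor has modulus at least $m^{-2}/2$ at distance at least $m^{-2}$ from its zero. Hence $|V|\ge3\tau$, with $\tau=m^{-C'D}$, outside a set of values of $t$ of measure at most $CD/m^2\le C/m$. Integrating in polar coordinates about $x_0$ gives

$$P_X(|V|<3\tau)\le C/m.$$

**Step 2: counting.** Cut $X$ into a fixed number of pieces on which Taylor series converge geometrically. Then $V$ is within τ of a piecewise polynomial $q$ of degree at most $CD\log m$. These $q$ form a linear space of dimension at most $d:=C(D\log m)^n$.

The zeros of $V$ lie in $\{|q|\le\tau\}$, and by Step 1 this set has probability at most $C/m$. The class of sets $\{|q|\le\tau\}$ has VC dimension $O(d)$. By the relative deviation inequality of Vapnik and Chervonenkis [3], with probability at least $1-m^{-2}$, every set $Z$ in the class contains at most $2mP_X(Z)+Cd\log m$ inputs. A union bound over $D\le m$ finishes the proof. ∎

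Suppose also that $H$ is dense in $L^1(P_X)$, as it is for the Gaussian kernel. For a fixed feasible $\nu>2R^*$, (13) keeps $|\phi_\beta|$ away from zero w.h.p. Both fractions in (1) then equal $\nu+O((\log m)^{n+1}/m)$. Since the theorem is uniform in β, it also covers C-SVC and data-driven tuning. The count stays polylogarithmic whenever $|\phi_\beta|\ge m^{-O(1)}$.

## 6 Concluding Remarks

The meaning of $\nu=1-\beta$ depends on the smoothness of the kernel. With an analytic kernel, $\nu m$ equals the numbers of support vectors and of margin errors up to a polylogarithmic term. With a kernel of any finite order and ν near its recommended value, label noise pins the solution to the margin, and both numbers differ from $\nu m$ by order $m$. Consequently, the rank in the bound of [12] cannot in general be replaced by an effective dimension.

Several questions remain open. The constant $c$ in Theorem 4.3 is not explicit, and we have not shown that $|SV|/m$ converges. The exchange in Proposition 4.2 needs $n\ge2$, so the noisy case on the line is not covered. Kernels that are infinitely differentiable but not analytic lie between our two cases, and we do not know whether the asymptotic ν-property holds for them.

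## References

[1] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N, *Communications in Partial Differential Equations* 9 (1984) 271–312.

[2] L. Bottou and C.-J. Lin, Support vector machine solvers, in *Large-Scale Kernel Machines*, MIT Press, 2007.

[3] S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM: Probability and Statistics* 9 (2005) 323–375.

[4] T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces, *Mathematics of Computation* 34 (1980) 441–463.

[5] I. Gibbs, J. J. Cherian and E. J. Candès, Conformal prediction with conditional guarantees, *Journal of the Royal Statistical Society, Series B* 87 (2025).

[6] D. Hsu, V. Muthukumar and J. Xu, On the proliferation of support vectors in high dimensions, arXiv:2009.10670 (2020).

[7] C. Kaushik, A. D. McRae, M. A. Davenport and V. Muthukumar, New equivalences between interpolation and SVMs: kernels and structured features, arXiv:2305.02304 (2023).

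[8] D. Krieg and M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, *IMA Journal of Numerical Analysis* 44 (2024) 1346–1371.

[9] B. Schölkopf, A. J. Smola, R. C. Williamson and P. L. Bartlett, New support vector algorithms, *Neural Computation* 12 (2000) 1207–1245.

[10] I. Steinwart, On the optimal parameter choice for ν-support vector machines, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25 (2003) 1274–1284.

[11] I. Steinwart, Sparseness of support vector machines: some asymptotically sharp bounds, *Advances in Neural Information Processing Systems* 16 (2004).

[12] A. Takeda, Support vector machine based on conditional value-at-risk minimization, Research Report B-439, Tokyo Institute of Technology, 2007.

[13] A. Takeda and M. Sugiyama, ν-support vector machine as conditional value-at-risk minimization, *Proceedings of the 25th International Conference on Machine Learning* (2008).
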